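# Quantum Verification with Transfer: Exact Frontiers and the Price of Calling Sources First

Claude

*Autonomous unpublished manuscript*

## Abstract

A classical learner with an exact verifier can make all its calls to related source tasks before checking any answer, at no cost under hard caps (Yueksel, 2026). Quantum search appears to forbid this order, since amplitude amplification reruns the sources after every check. We show that the order survives in two broad settings.

First, let the source be a representation of a finite group and let the verifier respect the group action. If $b$ calls alone succeed with optimal probability $\sin^2\vartheta$, then $b$ calls and $n$ coherent verifications succeed with optimal probability exactly $\sin^2\min\{\pi/2,(2n+1)\vartheta\}$. An optimal protocol makes its $b$ calls once, in parallel, at the start.

Second, let the source be an arbitrary self-inverse unitary determined by a $k$-bit answer. Every interleaved protocol can then be made source-first, at a constant factor in both budgets under a uniform prior and a factor $O(\log^{3/2}k)$ under any prior. If the source also depends on nuisance variables, reordering can square the number of calls.

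For linear banks the exact frontier is given by a list-decoding number, and coherent verification can beat classical verification exponentially. With $\lfloor k/2\rfloor$ quantum calls to the bits of a secret, zero error needs $2^{\lceil k/2\rceil}-1$ classical verifications but only one coherent verification.

## 1 Introduction

Finding a uniform $k$-bit answer with certainty takes $2^k-1$ classical accept/reject verifications. It takes about $\frac\pi4 2^{k/2}$ if the verifier can be queried in superposition (Grover, 1996; Zalka, 1999). Related source tasks can shorten either search.

Yueksel (2026) determined how source calls trade against classical verifications. That account rests on a scheduling theorem: with fixed sources and hard caps, some optimal protocol is *source-first*, meaning that it finishes with the sources before it touches the verifier. For linear sources the theorem leads to a closed-form frontier.

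The classical proof uses the fact that every reply before the first acceptance is a rejection, so it can be simulated. A coherent verification has no such property, because it changes the state even when no acceptance is observed. Moreover, the standard quantum way to combine the two resources alternates between them. Amplitude amplification turns a $b$-call protocol into one with $n$ verifications and $(2n+1)b$ calls (Brassard et al., 2002). Are the repeated calls needed? Is the alternation needed? What is the exact frontier?

An example shows what can happen. Let the sources return the bits of a secret $W\in\mathbb F_2^k$. With $b$ calls, van Dam (1998) prepares a state proportional to $\sum_{|u|\le b}(-1)^{u\cdot W}|u\rangle$. Its Hadamard transform has squared overlap $2^{-k}\sum_{i\le b}\binom ki$ with $|W\rangle$. Amplifying this overlap seems to require reflections about the state, and hence more calls. But on the plane where the search takes place, that reflection coincides with the sign flip on strings of weight above $b$, which needs no call. The resulting protocol is exactly optimal.

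**Contributions.**

- *Exact frontier* (Section 2.1). For every finite group of worlds, every source that represents it and every covariant verifier, we find the optimal accuracy at all budgets $(b,n)$. A source-first protocol attains it (Theorem 2). Nuisance variables and overlapping acceptance sets are allowed.
- *Reordering without symmetry* (Section 2.2). If the answer determines the source, any protocol can be made source-first. The factor lost is constant for uniform priors and a power of $\log\log N$ for arbitrary priors on $N$ answers (Theorem 4). With nuisance, a factor of order $n$ can be unavoidable (Proposition 5).
- *Linear banks* (Section 3). We give the frontier for each combination of classical and quantum access (Theorem 6). With quantum calls, the advantage of a coherent verifier is not limited to a square root, or to any polynomial (Corollary 7).

The two edges of the frontier were known: $b=0$ is Zalka's theorem, and $n=0$ is the theory of group-structured oracles. We also use the hybrid argument, a standard fact about pairs of projectors, and the catalyst construction of Belovs and Yolcu (2023). To our knowledge the interior of the frontier, the reordering theorem and the spectral argument behind it are new.

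## 2 Verification with quantum side information

**Model.** A world $\theta$ is drawn from a prior $q$ on a finite set $\Theta$. Known maps $f_\theta:\mathcal Y\to\{0,1\}$ say which responses in a finite set $\mathcal Y$ are accepted, and each world accepts at least one. The learner has two oracles.

- A *call* applies a unitary $O_\theta$ to a finite-dimensional register $\mathcal Q$. A bank of several sources is their direct sum, so the source can be selected in superposition.
- A *verification* applies $|y,z\rangle\mapsto|y,z\oplus f_\theta(y)\rangle$.

Both may be controlled by a qubit. A protocol makes at most $b$ calls and $n$ verifications in any fixed order. It applies arbitrary unitaries independent of $\theta$ in between, and finally measures a response. Intermediate measurements are deferred. A source-first protocol may keep a quantum state between its two phases.

Let $\mathsf A_{b,n}$ be the supremum of the probability that the output is accepted. Let $\mathsf A^{\mathrm{sf}}_{b,n}$ be the supremum over source-first protocols. We call an oracle *measured* if each request is measured before it is answered, and *coherent* otherwise. Oracles are coherent unless stated. Put

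$$
\mathsf G_n(p)=\sin^2\min\Big\{\frac\pi2,\ (2n+1)\arcsin\sqrt p\Big\}.
$$

**Proposition 1 (Amplification benchmark).** *For every prior, source and verifier, $\mathsf A_{b,n}\le\mathsf G_n(\mathsf A_{b,0})$. The same inequality holds when the calls on both sides are measured.*

This is the hybrid argument of Bennett et al. (1997), in the angular form of Dohotaru and Høyer (2009); see Appendix A. The right side is what amplitude amplification achieves with $(2n+1)b$ calls. The question is how much of it $b$ calls can reach.

### 2.1 The exact frontier

Call a problem *covariant* if it has three properties:

1. $\Theta$ is a finite group and $q$ is uniform.
2. $O_{\theta\theta'}=O_\theta O_{\theta'}$ for all $\theta,\theta'$.
3. $\Theta$ acts on $\mathcal Y$, with $f_{h\theta}(hy)=f_\theta(y)$ for all $h,\theta,y$.

Examples include recovering a string from its bits, a polynomial from its values, or a permutation from its action. The verifier may ask for the whole object, a coset, or an approximation in an invariant metric.

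Let $\mathcal P_b\subseteq\mathbb C^\Theta$ be spanned by the products of at most $b$ matrix entries of $O_\theta$, viewed as functions of $\theta$. Let $P_b$ be the orthogonal projector onto $\mathcal P_b$, and let $\Pi_y$ be multiplication by $\theta\mapsto f_\theta(y)$.

**Theorem 2 (Exact frontier).** *For every covariant problem and all $b,n\ge0$,*

$$
\mathsf A_{b,n}=\mathsf A^{\mathrm{sf}}_{b,n}=\mathsf G_n(p_b),\qquad p_b=\mathsf A_{b,0}=\max_y\|\Pi_yP_b\|^2. \tag{1}
$$

*A protocol that begins with $b$ parallel calls and never calls the source again attains this value in every world. It does not use $O_\theta^{-1}$.*

The proof replaces the reflection about an unknown state by the reflection about a known subspace. It uses the following fact, familiar from witness-preserving amplification (Marriott and Watrous, 2005) and oblivious amplitude amplification (Berry et al., 2014).

**Lemma 3 (Two projectors).** *Let $S,M$ be orthogonal projectors, and let $\psi$ be a unit vector with $S\psi=\psi$ and $SM\psi=p\psi$. Then $\|M\psi\|^2=p$. The space $\operatorname{span}\{\psi,M\psi\}$ is invariant under $M$ and $S$, and on it $S=|\psi\rangle\langle\psi|$.*

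*Proof.* We have $\|M\psi\|^2=\langle\psi,SM\psi\rangle=p$. Both $S$ and $|\psi\rangle\langle\psi|$ send $\psi$ to $\psi$ and $M\psi$ to $p\psi$. ∎

*Proof idea for Theorem 2.* With $b$ calls the learner can translate by $\theta$ any vector in a certain invariant subspace of the regular representation. Choose the vector with the most mass on accepted responses. It is an eigenvector of the acceptance projector compressed to the subspace, so Lemma 3 applies. The subspace is the same in every world, so the learner can reflect about it for free (Appendix B).

Each known value of $\mathsf A_{b,0}$ now gives a whole frontier. For example, $b$ evaluations identify a polynomial of degree at most $2b-1$ with probability tending to $1/b!$ as the field grows (Childs et al., 2016). For large fields, the same evaluations and $O(\sqrt{b!})$ verifications therefore identify it with certainty.

### 2.2 Reordering without symmetry

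For general sources, (1) fails. If the source is a second copy of the verifier, the two budgets merely add. The scheduling conclusion nevertheless extends.

Call a problem *nuisance-free* if $\Theta=\mathcal Y=[N]$ and $f_\theta(y)=\mathbf 1\{y=\theta\}$. In this case the answer determines the source. We assume $O_\theta^2=I$, as holds for every standard Boolean oracle. A unitary given together with its inverse can be put in this form at a factor of two in calls.

**Theorem 4 (Source-first suffices without nuisance).** *For every $\epsilon\in(0,1)$ there is a constant $C_\epsilon$ with the following property. Take a nuisance-free problem with $N\le2^k$ answers, $k\ge2$, and an arbitrary self-inverse source. Put $\ell=1$ if the prior is uniform and $\ell=\lceil\log_2k\rceil$ otherwise. Then, for all $b,n\ge1$,*

$$
\mathsf A^{\mathrm{sf}}_{b',n'}\ge\mathsf A_{b,n}-\epsilon,\qquad b'=\lceil C_\epsilon\,\ell^{3/2}\,b\rceil,\quad n'=\lceil C_\epsilon\,\ell^{1/2}\,n\rceil. \tag{2}
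$$

*With $\ell=\lceil\log_2k\rceil$, the same holds for worst-case success probability.*

The usual way to remove a verifier is to run the protocol without it and measure a random verification request, as in the one-way-to-hiding lemma (Unruh, 2015). For a protocol with constant success, this finds the answer with probability $\Omega(1/n^2)$. Collecting enough candidates for a final Grover search then costs $O(bn^2)$ calls. The overhead in (2) does not depend on $n$.

*Proof idea.* Keep the world in a quantum register. Call its reduced state *flat* if it is maximally mixed on a subspace that fills about a $1/n^2$ fraction of some coordinate subspace. From a flat state, Lemma 3 finds the answer with verifications alone.

Suppose calls cannot bring the register close to a mixture of flat states. Convex duality then gives a separating observable $\Gamma$ that almost commutes with the source. Every principal submatrix of $\Gamma$ has only a small fraction of high eigenvalues, since otherwise those eigenvectors would form a flat state.

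The interleaved protocol imposes a second constraint: a high eigenspace of dimension $r$ must be concentrated on about $n^2r$ coordinates. We restrict to these coordinates and apply the first constraint again. Raising the eigenvalue threshold slightly then squares the suitably normalized fraction. After $\log_2k$ rounds no high eigenvalue remains, so $\Gamma$ cannot separate (Appendix C).

Without symmetry, the assumption on nuisance is needed.

**Proposition 5 (What interleaving saves).** *Let $m=n^2$. The world consists of uniform strings $x_1,\dots,x_m\in\mathbb F_2^k$ and a uniform index $i\in[m]$, all independent. The only accepted response is $x_i$, and a call is $|j,z\rangle\mapsto|j,z\oplus x_j\rangle$. Then, for all $b',n'$,*

$$
\mathsf A_{2n+1,\,n}\ge1-n^22^{-k},\qquad
\mathsf A^{\mathrm{sf}}_{b',n'}\le\Big(\frac{\sqrt{b'}}{n}+\frac{2n'+1}{2^{k/2}}\Big)^2 .
$$

An interleaved protocol thus needs $O(n)$ calls. A source-first protocol needs $\Omega(n^2)$ calls unless it makes $\Omega(2^{k/2})$ verifications, the order needed with no source at all (Appendix D).

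## 3 Linear task banks

**List law.** We use the banks of Yueksel (2026). The world $W$ is uniform on $\mathbb F_2^d$, and the answer is $TW$ for a $k\times d$ matrix $T$ of rank $k$. Source $j\in[J]$ returns $v_jW$, so a call is $|j,z\rangle\mapsto|j,z\oplus v_jW\rangle$.

Let $\mathcal T$ be the row space of $T$, and let $\mathcal B_b$ be the set of sums of at most $b$ source rows. Define

$$
\rho_b=\max_{|I|\le b}\dim\big(\operatorname{span}\{v_j:j\in I\}\cap\mathcal T\big),\qquad
\Lambda_b=\max_u\big|\mathcal B_b\cap(u+\mathcal T)\big| .
$$

For a list $L$ of answers, let $\Pi_L$ be multiplication by $\mathbf 1\{TW\in L\}$.

**Theorem 6 (Exact accuracy under each kind of access).** *The optimal accuracy with $b$ calls and $n$ verifications is given by the table. Source-first protocols attain all four entries.*

| | Measured verifier | Coherent verifier |
|---|---|---|
| **Measured calls** | $\min\{1,(n+1)2^{\rho_b-k}\}$ | $\mathsf G_n(2^{\rho_b-k})$ |
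| **Coherent calls** | $\max_{\lvert L\rvert\le n+1}\lVert\Pi_LP_b\rVert^2$ | $\mathsf G_n(2^{-k}\Lambda_b)$ |

The upper left entry is Theorem 9 of Yueksel (2026). The case $n=0$ of the lower row is due to Zhandry (2015). The remaining cases are proved in Appendix E.

Both profiles are coding parameters. Let $K_0\subseteq K_1\subseteq\mathbb F_2^J$ be the preimages of $\{0\}$ and $\mathcal T$ under $e\mapsto\sum_je_jv_j$. Then $2^{\rho_b}$ is the largest number of cosets of $K_0$ in $K_1$ that meet one $b$-dimensional subcube. Likewise, $\Lambda_b$ is the largest number that meet one Hamming ball of radius $b$. Classical calls are therefore priced by list decoding from $b$ erasures, and quantum calls by list decoding from $b$ errors.

**The value of a coherent verifier.** In the upper row of the table, coherence gives Grover's square root. In the lower row it can give much more. Write $h_2$ for binary entropy.

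**Corollary 7 (Beyond the square root).** *Let calls be coherent and let the answer be $W\in\mathbb F_2^k$ itself.*

1. *Let the sources be the $k$ bits of $W$, with $b=\lfloor k/2\rfloor$. One coherent verification gives zero error. A measured verifier needs $n\ge2^{\lceil k/2\rceil}-1$ for zero error.*
2. *For the same sources, let $b=\lfloor\beta k\rfloor$ with $0<\beta<1/2$, and fix a success probability $s\in(0,1]$. The least numbers of coherent and measured verifications satisfy*
$$
\log_2n_{\mathrm{coh}}=\tfrac k2\big(1-h_2(\beta)\big)+o(k),\qquad
\log_2n_{\mathrm{meas}}\ge k\,h_2\Big(\tfrac12-\sqrt{\beta(1-\beta)}\Big)-o(k).
$$
3. *For even $k$ there is a bank in which one call and one coherent verification give zero error. With one call and a measured verifier, success $2/3$ needs $n+1\ge2^{k/2}/3$.*

At $\beta=0.4$ the exponents in part 2 are about $0.0145k$ and $0.0815k$. At $\beta=1/2-t$ they have orders $t^2k$ and $t^2\log(1/t)\,k$, so their ratio is unbounded as $t\to0$.

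## 4 Related work

**Search with side information.** The scheduling question and its classical solution are due to Yueksel (2026). Montanaro (2010) studies quantum search with a classical prior. Farhi and Gutmann (1997) and Kimmel et al. (2015) add an oracle for a set containing the answer, and the latter optimize a weighted sum of the two query counts. Their searches nest one oracle inside the other. The offline Simon algorithm (Bonnetain et al., 2019) makes its queries once and reuses them throughout a Grover search. There the stored states implement the test, for a specific periodic structure. Here the test is given, and we remove the calls from the diffusion step.

**Group-structured oracles.** Optimal success without a verifier was studied by van Dam (1998), Zhandry (2015), Childs et al. (2016) and Copeland and Pommersheim (2021). The parallel state preparation in Appendix B is the standard one from this literature and from covariant estimation (Chiribella et al., 2005). Generic amplitude amplification requires the inverse of the preparation (Tang and Wright, 2025). Under covariance, Theorem 2 needs neither the inverse nor a second preparation.

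**Adversary bounds.** Lemma 8 is an adversary argument (Ambainis, 2002; Høyer et al., 2007). Lee et al. (2011) showed that the dual adversary program gives algorithms for state conversion, and we use the simpler construction of Belovs and Yolcu (2023). Applied to two oracles at once, these constructions interleave them. Lemmas 9 and 10 supply an intermediate state at which the two oracles can be separated.

**Uncertainty principles.** The bound in Corollary 7(2) rests on the Faber–Krahn inequality for the cube (Friedman and Tillich, 2005; Samorodnitsky, 2008). The same threshold appears in the uncertainty principle of Polyanskiy and Samorodnitsky (2019). The weakness of measured verification is related to the locking of classical correlations (DiVincenzo et al., 2004).

## 5 Limitations and conclusion

All results count oracle uses and assume an exact verifier and noiseless quantum memory. The protocols of Theorems 2 and 4 need not have small circuits. We do not know whether the powers of $\log k$ in Theorem 4 are necessary. For unique answers with nuisance, the worst-case factor lost in calls lies between order $n$ and order $n^2$, and we have not determined it.

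**What this means for scheduling.** For covariant problems, which include all uniform linear banks, the sources can be consulted once and disconnected with no loss. When the answer determines the sources, all calls can come first at nearly the same budgets. With a unique answer, a large advantage from alternation therefore requires nuisance.

**AI use.** This paper was written by an AI model. Its proofs have not been machine-checked.

---

**Where each result is proved.** Proposition 1: Appendix A. Theorem 2: Appendix B. Theorem 4: Appendix C. Proposition 5: Appendix D. Theorem 6 and Corollary 7: Appendix E.

## A Proof of the amplification benchmark

Add a world register in the state $\sum_\theta\sqrt{q_\theta}\,|\theta\rangle$, and let it control both oracles. Let

$$
\Pi=\sum_{\theta,y}f_\theta(y)\,|\theta\rangle\langle\theta|\otimes|y\rangle\langle y|
$$

act on the world and response registers. The success probability of a final state $\Psi$ is $\|\Pi\Psi\|^2$. A verification equals $I-2\Pi'$ for a projector $\Pi'\le\Pi$. Explicitly, $\Pi'$ is $\Pi$ tensored with $|-\rangle\langle-|$ on the reply qubit and with the projector for any control.

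Compare the true state $\Psi$ with the state $\Phi$ of the run in which every verification is skipped. Stopping that run and measuring the response is a protocol with at most $b$ calls and no verification. Hence, at all times,

$$
\|\Pi\Phi\|^2\le\mathsf A_{b,0}=:\sin^2\vartheta,\qquad\vartheta\in[0,\pi/2].
$$

Use the spherical metric $\angle(\Phi,\Psi)=\arccos\operatorname{Re}\langle\Phi,\Psi\rangle$. Operations common to both runs preserve it. At a verification,

$$
\langle\Phi,(I-2\Pi')\Phi\rangle\ge1-2\sin^2\vartheta=\cos2\vartheta,
$$

so the distance grows by at most $2\vartheta$. At the end it is at most $2n\vartheta$.

Write $\|\Pi\Psi\|=\sin\alpha$ and $\|\Pi\Phi\|=\sin\alpha'$, with both angles in $[0,\pi/2]$. Cauchy–Schwarz on the range and kernel of $\Pi$ gives $\operatorname{Re}\langle\Phi,\Psi\rangle\le\cos(\alpha-\alpha')$. Thus $\alpha\le\alpha'+2n\vartheta\le(2n+1)\vartheta$.

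A measured call is a coherent call preceded by copying the request into a register that is never touched again. The argument applies to it unchanged. ∎

## B Proof of the exact frontier

Put $p=\max_y\|\Pi_yP_b\|^2$, and let $y_0$ attain the maximum.

### B.1 Converse

Without verifications, the final state has the form $\sum_{y,z}\varphi_{y,z}(\theta)|y,z\rangle$ with every $\varphi_{y,z}\in\mathcal P_b$. Taking norms with respect to the uniform prior, its success probability is

$$
\sum_{y,z}\|\Pi_y\varphi_{y,z}\|^2\le p\sum_{y,z}\|\varphi_{y,z}\|^2=p .
$$

Proposition 1 gives $\mathsf A_{b,n}\le\mathsf G_n(p)$. It remains to attain this value. The case $n=0$ will then show $p=\mathsf A_{b,0}$.

### B.2 The source phase

The learner uses a register $\mathbb C^\Theta$ with basis $|h\rangle$. Let $U_\theta|h\rangle=|\theta h\rangle$. The map $R_\theta=(1\oplus O_\theta)^{\otimes b}$ is a unitary representation that costs $b$ parallel controlled calls. Its matrix entries span $\mathcal P_b$.

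For a matrix $X$ of the same size as $R_\theta$, define

$$
\Xi(X)=\sum_h\operatorname{tr}(R_{h^{-1}}X)\,|h\rangle .
$$

Substituting $h=\theta h'$ gives $\Xi(R_\theta X)=U_\theta\Xi(X)$. The range of $\Xi$ is

$$
\mathcal S=\Big\{\sum_h\varphi(h^{-1})|h\rangle:\ \varphi\in\mathcal P_b\Big\}.
$$

It is invariant, so its projector $S$ commutes with every $U_\theta$.

Give matrices the Hilbert–Schmidt inner product. They are then bipartite vectors, on which left multiplication is $R_\theta\otimes I$. The operator $\Xi^*\Xi$ commutes with this action. Therefore the partial isometry $\Xi_0$ in the polar decomposition of $\Xi$ satisfies

$$
\Xi_0(R_\theta\otimes I)=U_\theta\Xi_0,\qquad\Xi_0\Xi_0^*=S .
$$

For any known unit vector $\psi\in\mathcal S$, the learner prepares $\Xi_0^*\psi$ and applies $R_\theta\otimes I$. The result is $\Xi_0^*U_\theta\psi$. It lies in the subspace on which $\Xi_0$ is isometric, so a fixed unitary turns it into $U_\theta\psi$.

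### B.3 The verification phase

Read $h$ as the response $hy_0$. Let $M_\theta$ project onto the span of those $|h\rangle$ with $f_\theta(hy_0)=1$. One verification implements $I-2M_\theta$. Covariance gives $M_\theta=U_\theta M_eU_\theta^*$, where $e$ is the identity of $\Theta$.

Since $f_e(hy_0)=f_{h^{-1}}(y_0)$, the unitary $|h\rangle\mapsto|h^{-1}\rangle$ carries $\Pi_{y_0}$ to $M_e$. It also carries $P_b$ to $S$. Hence $SM_eS$ has a unit eigenvector $\psi\in\mathcal S$ with eigenvalue $p$. Prepare $\psi_\theta=U_\theta\psi$ as in B.2. Then

$$
S\psi_\theta=\psi_\theta,\qquad SM_\theta\psi_\theta=U_\theta SM_e\psi=p\,\psi_\theta .
$$

Write $p=\sin^2\vartheta$. By Lemma 3, $(2S-I)(I-2M_\theta)$ acts on $\operatorname{span}\{\psi_\theta,M_\theta\psi_\theta\}$ as the Grover rotation through $2\vartheta$. The reflection $2S-I$ does not depend on $\theta$. After $n$ rotations, the accepted component has squared norm $\sin^2((2n+1)\vartheta)$.

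If $(2n+1)\vartheta>\pi/2$, put $c=\sin^2(\pi/(4n+2))/p<1$. Adjoin a qubit $|a\rangle=\sqrt{1-c}\,|0\rangle+\sqrt c\,|1\rangle$, and use the projectors $S\otimes|a\rangle\langle a|$ and $M_\theta\otimes|1\rangle\langle1|$. Lemma 3 now holds with $pc$ in place of $p$. After $n$ rotations the state lies exactly in the accepted subspace. ∎

## C Proof of the reordering theorem

### C.1 Reduction and notation

Put $\xi=\epsilon/20$. Take a protocol with success probability $s>\xi$, since otherwise there is nothing to prove. The answers on which it succeeds with probability at least $\xi$ have prior mass at least $s-\xi$.

Run the protocol $\lceil2/\xi\rceil$ times, verify each output, and return an accepted one if there is one. On each of those answers this succeeds with probability at least $1-e^{-2}>2/3$. Condition the prior on those answers and rename them $[N]$. A uniform prior stays uniform. Since $(s-\xi)(1-18\xi)\ge s-\epsilon$, it suffices to prove the following.

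> Suppose a protocol with $b\ge1$ calls and $n\ge1$ verifications succeeds with probability at least $2/3$ on every $\theta\in[N]$. Then a source-first protocol with $O_\xi(\ell^{3/2}b)$ calls and $O_\xi(\ell^{1/2}n)$ verifications has error at most $18\xi$ under $q$.

Fix such a protocol, and set

$$
\gamma=\frac{\xi}{2\ell},\qquad\delta=\sqrt{\frac\gamma8},\qquad\eta=\frac{\gamma\delta}{12b},\qquad\kappa=\frac{\delta}{6(2n+1)} .
$$

Put $K=(\kappa\delta)^{-2}$ in the uniform case and $K=2\kappa^{-2}$ in the general case. Let $u=\sum_\theta\sqrt{q_\theta}\,|\theta\rangle$.

Let $\mathbf O=\sum_\theta|\theta\rangle\langle\theta|\otimes O_\theta$. For an $N\times N$ matrix $B$, define

$$
\operatorname{Lip}(B)=\|[B\otimes I,\mathbf O]\| .
$$

For $X\subseteq[N]$, let $D_X$ be the coordinate projector. It commutes with $\mathbf O$, so multiplying $B$ by $D_X$ on either side does not increase $\operatorname{Lip}$.

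For Hermitian $\Gamma$, let $\Gamma_X$ be the principal submatrix on $X$. Let $E_X(\lambda)\subseteq\mathbb C^X$ be the span of its eigenvectors with eigenvalue greater than $\lambda$. Write $r_X(\lambda)=\dim E_X(\lambda)$.

### C.2 What the interleaved protocol implies

**Lemma 8 (Short columns).** *If every column of $B$ has norm at most $\kappa$, then*

$$
\|B\|\le3\big(b\operatorname{Lip}(B)+(2n+1)\kappa\big).
$$

*Proof.* Run the protocol with the world register in a unit vector $v$ such that $\|Bv\|=\|B\|$. Track $\|(B\otimes I)\Psi\|$, where $\Psi$ is the joint state. It starts at $\|B\|$. The learner's unitaries preserve it, and a call changes it by at most $\operatorname{Lip}(B)$.

The acceptance projector is $\Pi=\sum_\theta|\theta\rangle\langle\theta|\otimes|\theta\rangle\langle\theta|$. The operator $(B\otimes I)\Pi$ is block diagonal in the response register, with blocks $B|\theta\rangle\langle\theta|$. Its norm is therefore at most $\kappa$. A verification $I-2\Pi'$, with $\Pi'\le\Pi$, changes the tracked quantity by at most $2\kappa$.

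At the end $\|(I-\Pi)\Psi\|\le1/\sqrt3$, so the tracked quantity is at most $\kappa+\|B\|/\sqrt3$. Thus

$$
(1-1/\sqrt3)\|B\|\le b\operatorname{Lip}(B)+(2n+1)\kappa .
$$

The claim follows from $1-1/\sqrt3>1/3$. ∎

**Lemma 9 (Localization).** *Let $\Gamma$ be Hermitian with $\operatorname{Lip}(\Gamma)\le\eta$. For every $X\subseteq[N]$ and every $\lambda$ there is $Y\subseteq X$ such that*

$$
|Y|\le r_X(\lambda)/\kappa^2,\qquad\|D_{X\setminus Y}\,v\|\le\delta\|v\|\quad\text{for all }v\in E_X(\lambda+\gamma).
$$

*Proof.* Let $g(0)=0$ and $g'(x)=2\max\{0,1-2|x-\frac12|\}$. Then $g$ is $0$ on $(-\infty,0]$, is $1$ on $[1,\infty)$, and takes values in $[0,1]$.

A centred triangle function has a nonnegative Fourier transform. Hence $g'(x)=\int e^{itx}\nu(dt)$ for a complex measure $\nu$ of total variation $2$, and

$$
g(x)=\int\frac{e^{itx}-1}{it}\,\nu(dt).
$$

For Hermitian $H$ and any $V$ we have $\|[e^{itH},V]\|\le|t|\,\|[H,V]\|$. It follows that $\|[g(H),V]\|\le2\|[H,V]\|$.

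Let $F=g((\Gamma_X-\lambda)/\gamma)$, extended by zero outside $\mathbb C^X$. Since $\mathbf O$ commutes with $D_X$, we get $\operatorname{Lip}(F)\le2\eta/\gamma$. Also $\operatorname{tr}F^2\le r_X(\lambda)$, and $Fv=v$ for $v\in E_X(\lambda+\gamma)$.

Let $Y$ index the columns of $F$ with norm above $\kappa$. The squared column norms sum to $\operatorname{tr}F^2$, so $|Y|\le r_X(\lambda)/\kappa^2$. Lemma 8 applied to $B=FD_{X\setminus Y}$ gives

$$
\|B\|\le3(\delta/6+\delta/6)=\delta .
$$

For $v\in E_X(\lambda+\gamma)$ we have $D_{X\setminus Y}v=D_{X\setminus Y}Fv=B^*v$, which proves the claim. ∎

### C.3 Flat states and repeated squaring

A state is *flat* if it equals $P_E/\dim E$, where $P_E$ projects onto a nonzero subspace $E\subseteq\mathbb C^X$ with $\dim E\ge|X|/K$, for some $X\subseteq[N]$. Let $\mathcal F$ be the convex hull of the flat states. It is nonempty and compact.

**Lemma 10 (No separating observable).** *If $\Gamma$ is Hermitian, $\|\Gamma\|\le1$ and $\operatorname{Lip}(\Gamma)\le\eta$, then*

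$$
\langle u,\Gamma u\rangle\le\max_{\sigma\in\mathcal F}\operatorname{tr}(\Gamma\sigma)+\xi .
$$

*Proof.* Let $a\in[-1,1]$ be the maximum. For every nonempty $X$,

$$
r_X(a)<|X|/K. \tag{3}
$$

Otherwise $E_X(a)$ would give a flat state with value above $a$.

*Uniform prior.* Apply Lemma 9 with $X=[N]$ and $\lambda=a$. By (3), $|Y|\le\delta^2N$, so $\|D_Yu\|\le\delta$. Every unit vector $v$ in $E=E_{[N]}(a+\gamma)$ therefore satisfies $|\langle u,v\rangle|\le2\delta$. Since $\Gamma\preceq(a+\gamma)I+2P_E$,

$$
\langle u,\Gamma u\rangle\le a+\gamma+8\delta^2=a+2\gamma=a+\xi .
$$

*General prior.* Define $\mu(\lambda)=\max_{X\ne\emptyset}r_X(\lambda)/|X|$. We claim that

$$
\mu(\lambda+\gamma)\le\mu(\lambda)^2/\kappa^2. \tag{4}
$$

Fix $X$ with $E=E_X(\lambda+\gamma)\ne\{0\}$. In particular $\lambda\le1$, so $\Gamma_X-\lambda\succeq-2I$. Take $Y$ from Lemma 9. For a unit vector $v\in E$, put $w=D_Yv$. Then

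$$
\|P_Ew\|\ge\langle v,w\rangle\ge1-\delta^2,\qquad\|(I-P_E)w\|=\|(I-P_E)(v-w)\|\le\delta .
$$

Because $E$ is a spectral subspace of $\Gamma_X$,

$$
\langle w,(\Gamma_X-\lambda)w\rangle\ge\gamma(1-\delta^2)^2-2\delta^2\ge\gamma\Big(\frac{49}{64}-\frac14\Big)>0 .
$$

So $D_Y$ is injective on $E$, and $\Gamma_Y-\lambda$ is positive definite on $D_YE$. By the min–max principle,

$$
r_X(\lambda+\gamma)\le r_Y(\lambda)\le\mu(\lambda)|Y|\le\mu(\lambda)\,\frac{r_X(\lambda)}{\kappa^2}\le\frac{\mu(\lambda)^2}{\kappa^2}\,|X| .
$$

This proves (4).

By (3), $\mu(a)\le\kappa^2/2$. Applying (4) $\ell$ times gives

$$
\mu(a+\ell\gamma)\le\kappa^2\,2^{-2^\ell}<2^{-k}\le1/N .
$$

Hence $r_{[N]}(a+\ell\gamma)=0$, and $\langle u,\Gamma u\rangle\le a+\ell\gamma\le a+\xi$. ∎

### C.4 The source phase

For $\omega\succeq0$ on $\mathbb C^N\otimes\mathcal Q$, write $\omega_0=\operatorname{tr}_{\mathcal Q}\omega$ and $\omega_1=\operatorname{tr}_{\mathcal Q}(\mathbf O\omega\mathbf O)$. Consider the compact convex set

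$$
\mathcal C=\big\{\sigma+\omega_0-\omega_1+Z:\ \sigma\in\mathcal F,\ \ \omega\succeq0,\ \operatorname{tr}\omega\le2/\eta,\ \ Z=Z^*,\ \|Z\|_1\le\xi\big\}.
$$

We first show that $uu^*\in\mathcal C$. Take a Hermitian $\Gamma$ of norm one. Conjugation by $\mathbf O$ negates $\Gamma\otimes I-\mathbf O(\Gamma\otimes I)\mathbf O$. The largest eigenvalue of that operator is therefore its norm, which is $\operatorname{Lip}(\Gamma)$. Consequently,

$$
\max_{C\in\mathcal C}\operatorname{tr}(\Gamma C)=\max_{\sigma\in\mathcal F}\operatorname{tr}(\Gamma\sigma)+\frac2\eta\operatorname{Lip}(\Gamma)+\xi .
$$

If $\operatorname{Lip}(\Gamma)>\eta$, the right side is at least $1\ge\langle u,\Gamma u\rangle$. Otherwise it is at least $\langle u,\Gamma u\rangle$ by Lemma 10. No hyperplane separates $uu^*$ from $\mathcal C$, so $uu^*\in\mathcal C$.

Fix the corresponding $\sigma,\omega,Z$, and split $Z=Z_+-Z_-$ into positive and negative parts. With $\tau_0=uu^*+Z_-$ and $\tau_1=\sigma+Z_+$, we have

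$$
\tau_0+\omega_1=\tau_1+\omega_0. \tag{5}
$$

We now use $\omega$ as a catalyst, following Belovs and Yolcu (2023). Let $m=\lceil2/(\eta\xi)\rceil=O_\xi(\ell^{3/2}b)$, and define

$$
H_t=\frac{(m-t)\tau_0+t\tau_1}{m}+\frac{\omega_0}{m},\qquad0\le t\le m .
$$

Suppose an unnormalized joint vector has reduced operator $H_t$ on the world register, with $t<m$. Given enough workspace, any two purifications of $H_t$ differ by a unitary on the learner's side. The learner can therefore split the vector into two branches marked by a control qubit. One branch purifies the first summand of $H_t$. The other purifies $\omega/m$ and includes the register $\mathcal Q$.

A call on the second branch replaces $\omega_0$ by $\omega_1$. By (5), the reduced operator becomes $H_{t+1}$. Thus $m$ calls, with suitable unitaries, take any chosen purification of $H_0$ to any chosen purification of $H_m$.

Both $H_0-uu^*$ and $H_m-\sigma$ are positive semidefinite with trace at most $2\xi$. Let $\Sigma$ be any purification of $\sigma$. We may choose the initial and final purifications to be $u\otimes|0\rangle+\zeta$ and $\Sigma+\zeta'$, with $\|\zeta\|,\|\zeta'\|\le\sqrt{2\xi}$. By linearity and unitarity, the same protocol takes the true initial state $u\otimes|0\rangle$ to within distance $2\sqrt{2\xi}$ of $\Sigma$.

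### C.5 The verification phase

Write $\sigma=\sum_ic_iP_i/\operatorname{tr}P_i$ as a finite mixture of flat states, with associated coordinate sets $X_i$. Let $\overline P_i$ be the entrywise complex conjugate of $P_i$. We take

$$
\Sigma=\sum_i\sqrt{\frac{c_i}{\operatorname{tr}P_i}}\ \sum_\theta|\theta\rangle\otimes\overline P_i|\theta\rangle\otimes|i\rangle .
$$

This purifies $\sigma$, because $\langle\theta'|\overline P_i|\theta\rangle=\langle\theta|P_i|\theta'\rangle$.

Condition on the label $i$, which the learner holds, and put $p_\theta=\langle\theta|P_i|\theta\rangle$. World $\theta$ has probability $p_\theta/\operatorname{tr}P_i$. The worlds with $p_\theta<\xi/K$ have total probability at most

$$
\frac{\xi\,|X_i|}{K\operatorname{tr}P_i}\le\xi .
$$

In world $\theta$ the learner holds $\psi=\overline P_i|\theta\rangle/\sqrt{p_\theta}$. Lemma 3 applies with $S=\overline P_i$, $M=|\theta\rangle\langle\theta|$ and $p=p_\theta$.

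We use fixed-point search (Yoder et al., 2014). For $p_*,\xi\in(0,1)$, it gives a sequence of $O(p_*^{-1/2}\log(2/\xi))$ operations of the forms $e^{i\alpha|\psi\rangle\langle\psi|}$ and $e^{i\alpha M}$. The phases depend only on $p_*$ and $\xi$. Whenever $\|M\psi\|^2\ge p_*$, the sequence takes $\psi$ to a state with mass at least $1-\xi$ in the range of $M$.

By Lemma 3, the first kind of operation can be replaced by the known unitary $e^{i\alpha S}$. The second kind costs two verifications. With $p_*=\xi/K$, this phase uses $O_\xi(\sqrt K)=O_\xi(\ell^{1/2}n)$ verifications and no calls.

Started from $\Sigma$, it fails with probability at most $2\xi$. Started from the true output of C.4, its failing component has norm at most $\sqrt{2\xi}+2\sqrt{2\xi}$. The error is therefore at most $18\xi$, which proves (2).

*Worst-case success.* Suppose the original protocol succeeds with probability at least $s$ in every world. Apply the general-prior construction with $\epsilon/2$. For each prior it gives a source-first protocol with success at least $s-\epsilon/2$, at budgets that do not depend on the prior.

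The vectors of success probabilities of source-first protocols with these budgets form a convex set. If this set missed the open orthant $\{x:x_\theta>s-\epsilon\text{ for all }\theta\}$, a separating hyperplane would give a prior with optimal success at most $s-\epsilon$. This is a contradiction. ∎

## D Proof of the separation with nuisance

*Interleaved.* Search over $j\in[m]$. To mark $j$, read $x_j$, verify it, and erase it with a second call. With probability at least $1-m2^{-k}$, the index $i$ is the only marked one.

Since $(2n+1)\arcsin(1/n)>\pi/2$, the exact search of B.3 finds it with $n$ markings. One more call reads $x_i$. The total is $2n+1$ calls and $n$ verifications.

*Source-first.* After $b'$ calls the learner's state does not depend on $i$. It has a Fourier expansion

$$
\psi_x=\sum_{u=(u_1,\dots,u_m)}(-1)^{u_1\cdot x_1+\dots+u_m\cdot x_m}\,\widehat\psi_u,\qquad\sum_u\|\widehat\psi_u\|^2=1 .
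$$

Each matrix entry of a call depends on at most one block of $x$. Hence $\widehat\psi_u=0$ unless $u$ has at most $b'$ nonzero blocks.

Split $\psi_x=\psi^0+\psi^1$ according to whether $u_i$ is zero or nonzero. Averaging over $i$ and $x$, Parseval's identity gives $\mathbb E\|\psi^1\|^2\le b'/m$ and $\mathbb E\|\psi^0\|^2\le1$.

The vector $\psi^0$ does not depend on $x_i$. Fix $i$ and the other blocks. The verification phase applied to $\psi^0$ is then a search for a uniform $k$-bit answer without sources. By Proposition 1, its accepted component has mean squared norm at most

$$
\mathsf G_{n'}(2^{-k})\,\|\psi^0\|^2\le(2n'+1)^2\,2^{-k}\,\|\psi^0\|^2 .
$$

By the triangle inequality in mean square, the square root of the success probability is at most $\sqrt{b'/m}+(2n'+1)2^{-k/2}$. ∎

## E Linear banks

### E.1 Proof of Theorem 6

The bank is covariant under $\mathbb F_2^d$, which acts on responses by $y\mapsto y+TW$. The space $\mathcal P_b$ is spanned by the characters $\chi_u(W)=(-1)^{uW}$ with $u\in\mathcal B_b$.

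*Both oracles coherent.* By translation, $\|\Pi_yP_b\|$ does not depend on $y$. We have

$$
\mathbf 1\{TW=0\}=2^{-k}\sum_{t\in\mathcal T}\chi_t(W).
$$

In the character basis, $\Pi_0$ is therefore block diagonal over the cosets of $\mathcal T$, and every entry of each block is $2^{-k}$. The block for $u+\mathcal T$, restricted to $\mathcal B_b$, has norm $2^{-k}|\mathcal B_b\cap(u+\mathcal T)|$. So $p_b=2^{-k}\Lambda_b$, and Theorem 2 applies.

*Measured calls, coherent verifier.* By the upper left entry, the optimum without verification is $2^{\rho_b-k}$. Proposition 1 gives the converse. To attain it, call a maximizing set of sources. The answer is then uniform on $2^{k-\rho_b}$ known candidates, and exact Grover search on them gives $\mathsf G_n(2^{\rho_b-k})$.

*Coherent calls, measured verifier.* The simulation of Yueksel (2026, Theorem 7) applies here. Run the protocol, answer each measured verification request by "reject", and record the requests and the final output.

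In each world, this run has the same law as the true run up to and including the first acceptable request, or to the end if there is none. The recorded list therefore contains the answer with at least the original success probability. Conversely, a list of $n+1$ answers can be resolved with $n$ verifications.

The optimum is thus the best probability of producing a correct list with calls alone. Taking lists as responses gives another covariant problem. Theorem 2 with no verifications gives the stated value. ∎

### E.2 Proof of Corollary 7

*Part 1.* Here $\Lambda_b=\sum_{i\le b}\binom ki\ge2^{k-1}$, and $\mathsf G_1(p)=1$ for $p\ge1/4$.

With a measured verifier, zero error requires $\|\Pi_LP_b\|=1$ for some $L$ with $|L|\le n+1$. Then a nonzero multilinear polynomial of degree at most $b$ is supported on $L$.

Choose a monomial of maximal degree in this polynomial. Every assignment to the variables outside that monomial leaves a nonzero polynomial. The support therefore has at least $2^{k-b}$ points, so $n+1\ge2^{\lceil k/2\rceil}$.

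*Part 2.* The coherent exponent follows from $\Lambda_b=2^{kh_2(\beta)+o(k)}$ and Theorem 6.

For the measured bound, let $A$ be the adjacency matrix of the $k$-cube. We use the Faber–Krahn inequality of Samorodnitsky (2008): if $|X|\le2^{kh_2(t)}$ with $0\le t\le1/2$, then the principal submatrix $A_X$ satisfies

$$
\|A_X\|\le2k\sqrt{t(1-t)}. \tag{6}
$$

By Theorem 6, success $s$ gives a list $L$ with $|L|\le n+1$ and a unit vector $\varphi$ supported on $L$ with $\|P_b\varphi\|^2\ge s$. Put $m=\lceil\sqrt k\rceil$. Since $A\chi_u=(k-2|u|)\chi_u$,

$$
\|A^m\varphi\|\ge(k-2b)^m\sqrt s .
$$

Let $X$ be the set of points within distance $m$ of $L$. Then $A^m\varphi=A_X^m\varphi$, so

$$
\|A_X\|\ge(k-2b)\,s^{1/(2m)}=(1-2\beta-o(1))\,k .
$$

Fix $t$ with $0<t<\frac12-\sqrt{\beta(1-\beta)}$. Then $2\sqrt{t(1-t)}<1-2\beta$, so (6) forces $|X|>2^{kh_2(t)}$ for large $k$. On the other hand,

$$
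|X|\le(k+1)^m(n+1)=2^{o(k)}(n+1).
$$

Letting $t$ increase to its upper limit proves the bound.

*Part 3.* Let $\phi(u)=u_1u_2+\dots+u_{k-1}u_k$, and take as source rows the nonzero $u$ with $\phi(u)=0$. Then $\mathcal B_1$ is the zero set of $\phi$, which has more than $2^{k-1}$ points. One call and one coherent verification therefore give zero error.

We have $P_1=(I+V)/2$, where $V\chi_u=(-1)^{\phi(u)}\chi_u$. In the point basis, the entries of $V$ are

$$
2^{-k}\sum_u(-1)^{\phi(u)+u\cdot(W+W')}=\pm2^{-k/2},
$$

because the sum factors into $k/2$ sums, each equal to $\pm2$. Hence

$$
\|\Pi_LP_1\|^2=\|\Pi_LP_1\Pi_L\|\le\tfrac12\big(1+|L|\,2^{-k/2}\big).
$$

By Theorem 6, success $2/3$ with a measured verifier requires $n+1\ge2^{k/2}/3$. ∎
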